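# zkReal: Proving the Real-Valued Output of a Neural Network, and the Half-Digit Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-knowledge proofs of inference such as zkLLM show that every operation of a hidden network was performed to within a numerical tolerance. They do not show that the result is close to the output of the real-valued network, because the prover selects both the weights and the errors. The generic remedy is to carry a number of digits proportional to the depth.

We determine when this cost can be avoided. In our protocol, `twinrun`, the prover runs the network twice, once with small offsets chosen by the verifier. For smooth networks, which include transformers with GELU or SwiGLU, we prove that two runs that agree on slightly more than half of their digits are correct to those digits, except with small probability. This holds for all weights, at every depth, and under adversarial errors. From it we obtain **zkReal**, a zero-knowledge argument that a text is exactly the one generated by the committed real-valued model. The two runs agree whenever random rounding errors leave somewhat more than half of the digits of every activation intact.

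The fraction one half is optimal for all proof systems. Under the Orthogonal Vectors hypothesis, certifying networks that keep slightly fewer than half of their digits requires overhead nearly linear in the depth. If ReLU is allowed, the same lower bound applies to networks that keep almost all of their digits.

## 1 Introduction

An auditor who questions a proprietary large language model (LLM) needs evidence that the answers came from that model. Sun, Li and Zhang [21] showed with zkLLM that zero-knowledge proofs can supply such evidence at the scale of 13 billion parameters. Their handling of Softmax rests on a tolerance. The prover supplies the normalizing constant of each row, and the verifier checks that the row sums to approximately one. Their error analysis bounds the error of one such operation.

The auditor, however, cares about the final answer. A tolerance gives the prover a choice at every row [1], and the prover also chose the weights that propagate these choices. Zamir [26] showed that a network can be rewritten, without changing its function, so that tiny layerwise errors steer its output. Bit-exact proofs [20] remove the choice, but they certify a particular finite-precision program, which may itself be far from the real-valued model.

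The usual way to close this gap is to multiply the Lipschitz constants of the layers and work precisely enough to absorb the product. At depth $L$ this takes $\Theta(L)$ digits per activation, even if the network is perfectly stable on the given prompt. One would like to pay only for the precision that the computation needs. The difficulty is that stability is then one more claim by an untrusted party about hidden weights, and it must be checked with the same approximate arithmetic.

We give a protocol for this problem and a matching lower bound. Consider a network with $N$ nodes, each of curvature at most $K$. For transformers, $K$ depends on the architecture and not on the weights. Say that the network *keeps $q$ of $p$ digits* if random errors of size $2^{-p}$ usually move no activation by more than $2^{-q}$. Our contributions are:

- **A test that makes layerwise proofs compose.** `twinrun` is sound for the real-valued output of every smooth network (Theorem 7.1). With constant soundness error, it is complete at precision $p$ whenever $q\ge p/2+O(\log NK)$ (Theorem 7.2). It costs two layerwise proofs and $O(N)$ elementary checks.
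- **Zero-knowledge proofs for the real-valued LLM.** zkReal certifies the exact text that the real-valued model generates. Its simulator needs only that text (Theorem 7.3).
- **A matching lower bound.** At $q=p/2-O(\log N)$, every proof system needs overhead $L^{1-o(1)}$ unless the Orthogonal Vectors hypothesis fails. With ReLU, this already happens at $q=p-O(\log N)$ (Theorem 7.4 and Corollary 7.5).

Thus the overhead jumps from constant to nearly the depth within $O(\log NK)$ digits of $p/2$.

## 2 Technical overview

Let $\mathbf x^*$ be the exact activations. Let $\mathbf x$ be activations that violate the node equations by a vector $\mathbf r$ with entries at most $\varepsilon=2^{-p}$. Taylor expansion gives
$$\mathbf x-\mathbf x^*=\mathbf G(\mathbf r+\boldsymbol\delta),$$
where $\mathbf G$ is a triangular matrix determined by the network, and $\boldsymbol\delta$ is quadratic in the earlier errors. While those errors stay below about $\sqrt\varepsilon$, the term $\boldsymbol\delta$ is no larger than a rounding error. This is where one half comes from.

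If all rows of $\mathbf G$ are small, the prover has little freedom. Otherwise, consider the *first* large row. Up to that node, the prover's run must be close to the truth, and so must any second run that agrees with it. The linearization is therefore valid for both. If the second run contains random offsets well above the tolerance, the large row amplifies them, and the prover cannot cancel the effect. The runs then disagree at that node. Because only one row matters, a short random challenge suffices.

For the lower bound, we use the fact that signals of size $\sigma\gg\sqrt\varepsilon$ can be multiplied without drowning in rounding errors. An entire computation can then be hidden at scale $\sigma$. We hide a short but very sensitive computation whose exact evaluation locates an orthogonal pair of vectors. A robust checker tests the candidate and, if the test succeeds, raises the output to about 1. If no pair exists, no perturbation can trigger the checker, so the network is stable. Proving that its output is near zero then amounts to proving that no pair exists.

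## 3 Preliminaries

### 3.1 Notations

We write $[N]=\{0,\dots,N-1\}$ and use bold letters for vectors and matrices. The $i$-th row of $\mathbf G$ is $\mathbf G_i$. Logarithms are in base 2, and digits are binary digits after the point. Throughout, $\varepsilon=2^{-p}$.

### 3.2 Networks, runs and stability

A *network* is a list of functions $f_i:\mathbb R^i\to\mathbb R$ for $i\in[N]$. We write $f_i(\mathbf x)$ for $f_i(x_0,\dots,x_{i-1})$. The weights and the prompt are part of these functions. The *exact trace* $\mathbf x^*$ is defined by $x_i^*=f_i(\mathbf x^*)$. An *$\eta$-run* is any $\mathbf x$ with $|x_i-f_i(\mathbf x)|\le\eta$ for all $i$.

For $K\ge1$, the network is *$K$-smooth* if every $f_i$ is differentiable and
$$\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x')\|_1\le K\|\mathbf x-\mathbf x'\|_\infty\qquad(\mathbf x,\mathbf x'\in\mathbb R^i).$$
This constrains single nodes only, and it places no bound on their slopes.

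Let $\mathbf J$ be the strictly lower triangular matrix with rows $\nabla f_i(\mathbf x^*)$, and let $\mathbf G=(\mathbf I-\mathbf J)^{-1}$. The *condition number* is $\kappa=\max_i\|\mathbf G_i\|_1$.

The *random run* is defined by $x_i=f_i(\mathbf x)+\varepsilon g_i$, with $\mathbf g$ uniform in $[-1,1]^N$. The network **keeps $q$ of $p$ digits** if the random run satisfies $\|\mathbf x-\mathbf x^*\|_\infty\le2^{-q}$ with probability at least $1/2$.

### 3.3 Cube slicing and orthogonal vectors

**Lemma 3.1 (Ball [3]).** *If $\mathbf z$ is uniform in $[-1,1]^n$ and $\|\mathbf u\|_2=1$, then $\langle\mathbf u,\mathbf z\rangle$ has density at most $1/\sqrt2$.*

The Orthogonal Vectors problem (OV) asks, given $\mathbf a_i,\mathbf b_j\in\{0,1\}^d$ for $i,j\in[n]$, whether some $\langle\mathbf a_i,\mathbf b_j\rangle$ is zero. The *OV hypothesis* states that for no $\gamma>0$ does a randomized algorithm solve OV in time $n^{2-\gamma}\mathrm{poly}(d)$ [10]. It follows from the randomized Strong Exponential Time Hypothesis [24]. Only our lower bound uses it.

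### 3.4 Settings and security assumptions

The architecture is public, and the prover commits to the weights with a hiding and binding commitment. The weights and the prompt are fixed before the verifier's challenge. Both may be chosen maliciously.

A *layerwise predicate* with tolerance $\varepsilon$ is an efficient test that accepts only $\varepsilon$-runs and accepts the runs produced by the prover's inference engine. Recomputing each node from its claimed inputs in fixed-point arithmetic gives such a test. The lookup arguments and sumchecks of [21] are designed to prove statements of this kind. We use as a black box a zero-knowledge argument of knowledge for NP with witness-extended emulation [17] and security parameter $\lambda$.

## 4 `twinrun`: from layerwise tolerances to the exact trace

The protocol has an accuracy parameter $\Delta>0$, which must satisfy
$$K\Delta^2\le\varepsilon. \tag{1}$$
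In other words, $\Delta$ corresponds to at least $(p+\log K)/2$ digits. The protocol also has integer parameters $s,t\ge1$, which control the soundness error, and $1\le c\le\log N$, which controls the length of the challenge. Put
$$\rho=2^{-2s-3c},\qquad \mu=8\sqrt N\,\varepsilon/\rho .$$

**Protocol 1 (`twinrun`).**

1. For each $a\in[t]$, the verifier draws $c$ independent uniform vectors from $[-1,1]^{\lceil N^{1/c}\rceil}$. Let $\mathbf g^{(a)}$ be the first $N$ entries of their tensor product.
2. The verifier sends these vectors, truncated to $O(s+\log N)$ digits. The message determines offsets $\mathbf o^{(a)}\in(\varepsilon\mathbb Z)^N$ with $\|\mathbf o^{(a)}-\mu\mathbf g^{(a)}\|_\infty\le\varepsilon$.
3. The prover computes a run $\mathbf x$ of the network. For each $a$, it also computes a run $\mathbf x^{(a)}$ with $o^{(a)}_i$ added at node $i$.
4. The prover shows that, for all $i$ and $a$,

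$$|x_i-f_i(\mathbf x)|\le\varepsilon,\tag{C1}$$
$$|x^{(a)}_i-f_i(\mathbf x^{(a)})-o^{(a)}_i|\le\varepsilon,\tag{C2}$$
$$|x^{(a)}_i-x_i|\le\Delta.\tag{C3}$$

Conditions (C1) and (C2) are enforced by layerwise predicates, and (C3) is a range check. No derivative or matrix norm is ever computed. The prover may choose all of its runs after seeing the challenge.

## 5 Hiding a computation in the lost digits

We now describe the networks behind the lower bound. Their properties are proved in Appendix A.3.

A network is *plain* if each node is a constant with at most $p$ digits, or one of $x_j\pm x_k$, $x_j/2$ and $x_jx_k$, with $j=k$ allowed. Plain networks are 2-smooth. A *doubling* is a node $x_j+x_j$, and powers are computed by repeated squaring. To *shrink* a plain network by $2^{-h}$, multiply its constants by $2^{-h}$ and follow each product by $h$ doublings. This multiplies the value of every original node by $2^{-h}$.

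Fix an OV instance in which $n=2^\nu$ is large and $d\le n$ is a power of two. Let $n_i$ be the number of $j$ with $\langle\mathbf a_i,\mathbf b_j\rangle=0$. The instance is *empty* if all $n_i$ vanish, and *isolated* if exactly one of them, $n_{i^*}$, is positive. Write $i[k]$ for the $k$-th bit of $i$.

### 5.1 The finder

Let $m_0,\dots,m_{n-1}$ be the squares of the first $n$ primes above $2n$, so that $4n^2<m_i<n^3$. Put $\ell=3n\nu$ and $H=\ell d+\nu$. By the Chinese remainder theorem, there are integers $A_l\in[2^\ell]$, for $l\in[d]$, with $A_l\equiv1-a_{il}\pmod{m_i}$ for all $i$. Define
$$Y=\sum_{j\in[n]}\ \prod_{l:\,b_{jl}=1}A_l,\qquad \varphi_k=2\pi\sum_{i:\,i[k]=1}\frac1{m_i}\quad(k\in[\nu]).$$
Then $Y\le2^H$ and $Y\equiv n_i\pmod{m_i}$. Hence
$$Y\varphi_k\equiv2\pi\sum_{i:\,i[k]=1}\frac{n_i}{m_i}\pmod{2\pi}.\tag{2}$$

Let $\hat\varphi_k\in[0,1]$ have $3H$ digits and lie within $2^{1-3H}$ of $\varphi_k$. The finder computes $\tau_k=2^{-4H}Y\hat\varphi_k$. It then squares the complex number $1-\tau_k^2+\mathrm i\tau_k$ a total of $4H$ times, and outputs the imaginary part $v_k$. This approximates $\sin(Y\varphi_k)$, which in an isolated instance vanishes exactly when $i^*[k]=0$.

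### 5.2 The guards

Rounding errors in the finder can grow without limit, so we confine them. Let $S\ge n$ be the size of the finder, and let $P$ be the least power of two with $P\ge4S(1+\log P)$. Shrink the finder by $1/P$, and follow every node by the polynomial
$$\Gamma(x)=x\Big(1-\big(1-(1-x^2)^P\big)^P\Big).$$
Call the guarded outputs $w_k$.

### 5.3 The checker

From the $w_k$, the checker computes
$$\beta_k=1-(1-w_k^2)^{P^9},\qquad \omega_i=\prod_{k:\,i[k]=1}\beta_k\prod_{k:\,i[k]=0}(1-\beta_k),$$
$$\bar{\mathbf a}=\frac1d\sum_i\omega_i\mathbf a_i,\qquad F=1-\prod_j\Big(1-\big(1-\langle\bar{\mathbf a},\mathbf b_j\rangle\big)^{dn}\Big).$$
For any inputs $w_k\in[-1,1]$, the $\omega_i$ form a probability distribution. This is why an erroneous finder cannot fool the checker.

### 5.4 The amplifier

Finally, shrink everything built so far by $\sigma=2^{-h}$, where $h=p/2-O(\log n)$ is fixed in Appendix A.3. The shrunk output is $u_0=\sigma F$. For $m\in[h]$, compute
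$$u_{m+1}=2^{h-m+1}u_m^2\tag{3}$$
by one product and $h-m+1$ doublings. In exact arithmetic $u_m=2^{m-h}F^{2^m}$. The output of the network is $u_h=F^{2^h}$.

## 6 Putting everything together

### 6.1 Taxonomy of smooth operations

The sum of the absolute entries of the Hessian bounds the smoothness constant of a node. This gives the following bounds.

| Node | Bound |
|---|---|
| Affine maps with arbitrary weights, embeddings, rotary encodings | $0$ |
| Inner products of $m$ pairs of activations, including gating and variances | $2m$ |
| One coordinate of Softmax | $6$ |
| GELU, and Swish with parameter 1 | $1$ |
| $v\mapsto(v+\epsilon_{\rm LN})^{-1/2}$ in a normalization layer | $\epsilon_{\rm LN}^{-5/2}$ |

The last function is extended linearly to $v<0$, which does not change the exact trace. A transformer built from these nodes therefore has $\log K=O(\log N+\log(1/\epsilon_{\rm LN}))$, whatever its weights.

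### 6.2 Assembly of the proofs

At each step of generation, the model outputs the token with the largest *score*, breaking ties by a fixed rule. A score is a logit plus public sampling noise. Zero noise gives greedy decoding, and Gumbel noise gives sampling from the Softmax distribution.

Fix the number of generated tokens, and let $y^*$ be the text produced in exact real arithmetic. For a claimed text $y$, let $\mathcal F_y$ be the network that computes the scores at every position from the prompt and the earlier tokens of $y$. Its nodes are ordered by position.

In **zkReal**, the verifier sends the challenge of Protocol 1 and the prover sends $y$. The prover then proves in zero knowledge that it knows an opening of its commitment, together with runs of $\mathcal F_y$, such that:

- the layerwise predicates for (C1) and (C2) accept, and (C3) holds;
- at every position, the score in $\mathbf x$ of the claimed token exceeds all other scores by more than $2\Delta$.

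## 7 Analysis

All proofs are in Appendix A. Sections 7.1 and 7.2 assume a $K$-smooth network and condition (1).

### 7.1 Error analysis on `twinrun`

**Theorem 7.1 (Soundness).** *Except with probability $2^{-st}$ over the challenge, the following holds for every $m\le N$. Any vectors that satisfy (C1)–(C3) at all nodes $i<m$ also satisfy $|x_i-x_i^*|\le\Delta$ for all $i<m$.*

**Theorem 7.2 (Completeness).** *Suppose that either*

*(a) $\kappa\le\Delta/(3\mu)$, or*

*(b) the network keeps $q$ of $p$ digits, where $2^{-q}\le\rho\Delta/(96N)$.*

*Then, for every challenge, (C1) and (C2) imply both (C3) and $\|\mathbf x-\mathbf x^*\|_\infty\le\Delta$.*

These theorems have three consequences.

1. With $\Delta=\sqrt{\varepsilon/K}$, condition (b) holds once
$$q\ \ge\ \frac p2+\log N+\frac12\log K+2s+3c+7.\tag{4}$$
A network that keeps more digits can use a smaller $\Delta$. It then has $q-O(s+\log N)$ digits certified.

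2. With the same $\Delta$, every smooth network can be certified at precision
$$p\ \ge\ 2\log\kappa+\log(NK)+4s+6c+10.\tag{5}$$
Here $\kappa$ is the true condition number on the given prompt. Depth enters only through $\kappa$ and $\log N$.

3. In general, about $2\log\kappa$ digits are needed even for one run to be accurate. Take the constant $0$, double it $h$ times, and apply (3). The exact trace is zero and $\kappa<2^{h+2}$. Yet a single error of $2^{-2h}$ at the first node changes the output to $1$.

### 7.2 Security and privacy analysis

**Theorem 7.3 (zkReal).**

*(i) Suppose that an efficient prover fixes its commitment, an opening of it, the prompt and the sampling noise before the challenge. Then the verifier accepts a text $y\ne y^*$ with probability at most $2^{-st}+\mathrm{negl}(\lambda)$.*

*(ii) Suppose that $\mathcal F_{y^*}$ satisfies (a) or (b), and that every winning exact score leads by more than $4\Delta$. Then the honest prover convinces the verifier of $y^*$. Moreover, the view of any efficient verifier can be simulated from $y^*$ and the public inputs.*

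Part (i) assumes nothing about the weights. Under the hypotheses of (ii), rounding errors reveal nothing about them either. A failure to produce a proof does reveal that one of those hypotheses fails.

The margin hypothesis is mild under Gumbel sampling. A token of probability $\pi_v$ wins by more than $4\Delta$ with probability at least $\pi_ve^{-4\Delta}$. So the hypothesis fails with probability at most $4\Delta$ per position.

### 7.3 Overhead analysis

#### 7.3.1 Overhead above the threshold

The statement proved in Protocol 1 consists of $t+1$ layerwise statements for the original architecture, and $O(tN)$ further additions, multiplications and comparisons. Matrix products keep their shapes, so specialized sumchecks for them still apply. The challenge has $O(t\sqrt N)$ numbers for $c=2$, and $O(t\log N)$ numbers for $c=\lfloor\log N\rfloor$.

Suppose that $q\ge\alpha p$ for a constant $\alpha>1/2$, and that $p$ is at least a large enough multiple of $\log NK$. By (4), two runs at precision $p$ give soundness error $2^{-\Omega(p)}$, and $O(1+\lambda/p)$ runs give error $2^{-\lambda}$. Alternatively, by (5), two runs with $O(\lambda)$ additional digits give error $2^{-\lambda}$.

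These are asymptotic guarantees. For $N=K=2^{40}$, $c=2$ and $s=1$, condition (5) asks for $2\log\kappa+106$ digits. It therefore does not cover the 16-digit configuration of [21]. We have not implemented the protocol or measured $\kappa$ on trained models.

#### 7.3.2 Overhead below the threshold

**Theorem 7.4 (Reduction).** *There is a constant $C$ such that the following holds for all large $n$. Given an OV instance as in Section 5 and an integer $p$ with $2C\log n\le p\le n$, one can construct in time $nd\cdot\mathrm{poly}(p)$ a plain network with all exact values in $[-1,1]$ such that:*

1. *if the instance is empty, the exact output lies in $[0,2^{-p}]$, and every $2^{-p}$-run is within $2^{-q}$ of the exact trace, where $q=p/2-C\log n$;*
2. *if the instance is isolated, the exact output is at least $1/2$.*

*If ReLU nodes are also allowed, the same holds with $q=p-C\log n$.*

**Corollary 7.5 (Lower bound).** *Assume the OV hypothesis and fix $\gamma\in(0,1)$. Consider plain networks with $N$ nodes, depth $L$ and exact values in $[-1,1]$. No interactive proof or argument for them has all of the following properties:*

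1. *it accepts with probability at least $2/3$ whenever the exact output lies in $[0,2^{-p}]$ and every $2^{-p}$-run is within $2^{-q}$ of the exact trace, where $q=p/2-C\log N$;*
2. *against every efficient prover, it accepts with probability at most $1/3$ whenever the exact output is at least $1/2$;*
3. *on networks of the first kind, the setup, prover and verifier run in total time $NL^{1-\gamma}\mathrm{poly}(p)$.*

*If ReLU nodes are allowed, the same holds with $q=p-C\log N$.*

The prover here already knows the correct output, and the network is stable under all perturbations, not just random ones. Neither privacy nor succinctness is demanded. The exponent of $L$ is tight, since evaluating the network with $p+O(L)$ digits takes time $\tilde O(N(L+p))$ and gives the output to $p$ digits (Lemma A.4).

The hard networks use only operations found in transformers, although they are not arranged in standard transformer blocks.

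## 8 Related works

zkLLM [21] was followed by other systems for LLM inference, including zkGPT [19], DeepProve [9] and Sable [20]. These prove statements about quantized computations. Garg et al. [11] and Spain [6] allow a tolerance in each operation, so the error of the final answer needs a separate analysis. Such analyses commonly propagate bounds node by node, as in [12].

Bitan et al. [4] give a sumcheck protocol that is sound for the exact real sum. Holland and Xue [14] determine the precision needed to verify such sums, and they describe an extension by Das et al. to layered circuits, with tolerances chosen across the layers. By Corollary 7.5, any method that handles all bounded circuits must pay for depth. To our knowledge, no earlier proof system avoids this cost on stable instances while remaining sound on all instances.

Our upper bound draws on classical numerical analysis. Comparing randomly perturbed runs is the idea behind stochastic arithmetic [23] and Monte Carlo arithmetic [18], and Kahan [15] gave examples in which such comparisons mislead. Theorem 7.1 gives conditions under which the comparison is valid even against an adversary. Random probes for condition numbers appear in [7, 16], and Dumas and Kaltofen [8] certify nonsingularity with a random right-hand side. Lemma A.2 is a triangular form of the Newton–Kantorovich argument, and is related to shadowing [13].

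For the lower bound, encoding OV as one circuit evaluated at many points is due to Williams [25]. We use an integer version of that encoding, together with isolation as in [22]. The general complexity of exact numerical evaluation is studied in [2]. The new step is to hide such a computation inside a network that is stable under every perturbation.

## 9 Conclusion

For smooth networks, layerwise approximate proofs can certify the real-valued output at the cost of one additional run, with no trust in the weights. The method works at the network's own precision whenever somewhat more than half of the digits survive rounding. Under the OV hypothesis, no proof system extends this guarantee below one half, or to networks with ReLU, without overhead nearly linear in the depth.

## A Appendix of Section 7

### A.1 Appendix on error analysis

**Lemma A.1.** *For any $\mathbf x$, put $\mathbf e=\mathbf x-\mathbf x^*$ and $r_i=x_i-f_i(\mathbf x)$. Then $e_i=\sum_{j\le i}G_{ij}(r_j+\delta_j)$, where $|\delta_j|\le\frac K2\max_{k<j}|e_k|^2$.*

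*Proof.* Let $\delta_j=f_j(\mathbf x)-f_j(\mathbf x^*)-\langle\nabla f_j(\mathbf x^*),\mathbf e\rangle$. Integrating the smoothness bound along the segment from $\mathbf x^*$ to $\mathbf x$ gives the bound on $\delta_j$. By definition $\mathbf e=\mathbf J\mathbf e+\mathbf r+\boldsymbol\delta$, and $\mathbf G$ is lower triangular. ∎

**Lemma A.2.** *Suppose that $\|\mathbf G_i\|_1\le M$ and $|r_i|\le\eta$ for all $i<m$, and that $2KM^2\eta\le1$. Then $|e_i|\le2M\eta$ for all $i<m$.*

*Proof.* By induction and Lemma A.1, $|e_i|\le M(\eta+2KM^2\eta^2)\le2M\eta$. ∎

**Lemma A.3.** *For every unit vector $\mathbf u$ and every $a$, $\Pr[|\langle\mathbf u,\mathbf g^{(a)}\rangle|\le\rho]\le2^{-s}$.*

*Proof.* A random variable $X$ with density at most $1/\sqrt2$ satisfies
$$\mathbb E|X|^{-1/2}\le\frac1{\sqrt2}\int_{-1/\sqrt2}^{1/\sqrt2}|x|^{-1/2}\,dx=2^{5/4}.$$
Let $\mathbf U$ be a nonzero matrix and let $\mathbf z$ be uniform in the cube. By Lemma 3.1, applied to the rows of $\mathbf U$, the ratio $\|\mathbf U\mathbf z\|_2^2/\|\mathbf U\|_F^2$ is a convex combination of squares of such variables. Since $v\mapsto v^{-1/4}$ is convex,
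$$\mathbb E\|\mathbf U\mathbf z\|_2^{-1/2}\le2^{5/4}\|\mathbf U\|_F^{-1/2}.$$
Pad $\mathbf u$ with zeros to a tensor of order $c$, and contract it with one random factor at a time. This gives $\mathbb E|\langle\mathbf u,\mathbf g^{(a)}\rangle|^{-1/2}\le2^{5c/4}$. By Markov's inequality, the probability in question is at most $2^{5c/4}\sqrt\rho\le2^{-s}$. ∎

**Proof of Theorem 7.1.** Put $M=\Delta/(2\varepsilon)$. By (1), $2KM^2\varepsilon\le1$. Let $i$ be the first index with $\|\mathbf G_i\|_1>M$. If there is no such index, or if $m\le i$, then Lemma A.2 gives the conclusion for every challenge.

Suppose instead that some vectors satisfy (C1)–(C3) at all nodes up to and including $i$. Fix $a\in[t]$. For $j<i$, Lemma A.2 gives $|x_j-x_j^*|\le\Delta$, and then (C3) gives $|x^{(a)}_j-x_j^*|\le2\Delta$.

Apply Lemma A.1 to both runs. At nodes $j\le i$, the two remainders are at most $K\Delta^2/2\le\varepsilon/2$ and $2K\Delta^2\le2\varepsilon$. The two tolerances and the rounding of the offsets contribute $3\varepsilon$ more. Subtracting the two identities yields
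$$\big|x_i^{(a)}-x_i-\mu\langle\mathbf G_i,\mathbf g^{(a)}\rangle\big|\le5.5\,\varepsilon\|\mathbf G_i\|_1 .$$
By (C3), $|x_i^{(a)}-x_i|\le2M\varepsilon\le2\varepsilon\|\mathbf G_i\|_1$. Hence
$$\mu|\langle\mathbf G_i,\mathbf g^{(a)}\rangle|\le8\varepsilon\|\mathbf G_i\|_1\le8\varepsilon\sqrt N\|\mathbf G_i\|_2 .$$

So $|\langle\mathbf u,\mathbf g^{(a)}\rangle|\le\rho$ for every $a$, where $\mathbf u=\mathbf G_i/\|\mathbf G_i\|_2$. The vector $\mathbf u$ depends only on the network. By Lemma A.3 and independence, this event has probability at most $2^{-st}$. ∎

**Proof of Theorem 7.2.** Assume (a). Each $\mathbf x^{(a)}$ is a $(\mu+2\varepsilon)$-run of the original network. Since $\mu\ge8\varepsilon$, we have $2K\kappa^2(\mu+2\varepsilon)\le K\Delta^2/\mu\le1$. Lemma A.2 therefore applies to both runs, and
$$\|\mathbf x-\mathbf x^*\|_\infty+\|\mathbf x^{(a)}-\mathbf x^*\|_\infty\le2\kappa(\mu+3\varepsilon)\le3\kappa\mu\le\Delta .$$

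It remains to show that (b) implies (a). Put $\Delta_0=2^{-q}$. By (b) and (1), $5\sqrt NK\Delta_0^2\le\varepsilon$. Fix a row $i$, and let $\mathbf u=\mathbf G_i/\|\mathbf G_i\|_2$. Whenever the random run stays within $\Delta_0$ of $\mathbf x^*$, Lemma A.1 gives
$$|\langle\mathbf u,\mathbf g\rangle|\le\frac{\Delta_0}{\varepsilon\|\mathbf G_i\|_2}+\frac{\sqrt NK\Delta_0^2}{2\varepsilon}\le\frac{\Delta_0}{\varepsilon\|\mathbf G_i\|_2}+\frac1{10}.$$
If $\|\mathbf G_i\|_2>4\Delta_0/\varepsilon$, then by Lemma 3.1 this event has probability at most $0.35\sqrt2<1/2$, contrary to (b). Hence
$$\kappa\le\frac{4\sqrt N\Delta_0}{\varepsilon}\le\frac{\rho\Delta}{24\sqrt N\varepsilon}=\frac{\Delta}{3\mu}.\qquad∎$$

### A.2 Appendix on security and privacy analysis

**Proof of Theorem 7.3.** (i) Except with negligible probability, an accepting execution yields an extracted witness. By binding, its weights are those fixed before the challenge. The network $\mathcal F_{y^*}$ is also fixed before the challenge, so Theorem 7.1 applies to it. Exclude its exceptional challenges.

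Suppose that $y$ first differs from $y^*$ at some position. The networks $\mathcal F_y$ and $\mathcal F_{y^*}$ coincide on the prefix of nodes that ends with the scores at that position. By Theorem 7.1, the scores in $\mathbf x$ are within $\Delta$ of the exact scores. The claimed token leads by more than $2\Delta$, so it is the exact winner. This is a contradiction.

(ii) We have shown that (b) implies (a). Apply Lemma A.2 to successive prefixes. At each position, the honest scores are within $\Delta$ of the exact ones, so the prover selects the token of $y^*$ with a lead above $2\Delta$. Theorem 7.2 gives (C3). The NP statement is therefore true for every well-formed challenge.

The simulator commits to zeros, sends $y^*$, and simulates the argument. To compare the views, first replace the real argument by its simulation, using zero knowledge on a true statement. Then replace the commitment, using hiding. ∎

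### A.3 Appendix on overhead analysis

The *formula size* of a node is the number of nodes in the tree obtained by unfolding the network below it.

**Lemma A.4.** *Consider a plain network, possibly with fixed inputs, whose exact values lie in $[-1,1]$. If a node has formula size $T\le1/\eta$, then its error in any $\eta$-run is at most $2\eta T$.*

*Proof.* If the operands of a node have errors $e_1,e_2\ge0$, its own error is at most $(1+\eta)(1+e_1)(1+e_2)-1$. By induction, the error is at most $(1+\eta)^T-1\le2\eta T$. ∎

**Proof of Theorem 7.4.** We follow the stages of Section 5.

*The finder.* A number in $[0,1]$ with $b$ digits can be built by $O(b)$ halvings and additions, with all values in $[0,1]$. Build $2^{-\ell}$, $2^{-3H}$, the $2^{-\ell}A_l$ and the $\hat\varphi_k$ in this way.

The number $2^{-H}Y$ is a sum over $j$ of $1/n$ times a product of $d$ factors. The $l$-th factor is $2^{-\ell}A_l$ if $b_{jl}=1$, and $2^{-\ell}$ otherwise. Two more products give $\tau_k\le2^{-3H}$.

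The number $\zeta=1-\tau_k^2+\mathrm i\tau_k$ lies in the closed unit disc. So the squarings $(u,v)\mapsto(u^2-v^2,uv+uv)$ keep all values in $[-1,1]$. Moreover, $|\zeta-e^{\mathrm i\tau_k}|\le2\tau_k^2$, and each squaring at most doubles distances in the disc. Hence
$$|v_k-\sin(Y\varphi_k)|\le2^{4H+1}\tau_k^2+Y2^{1-3H}\le2^{2-2H}\le2^{-n}.$$
In an isolated instance, $n^{-3}\le n_{i^*}/m_{i^*}\le1/4$. By (2),
$$\sin(Y\varphi_k)=0\ \text{ if }i^*[k]=0,\qquad\sin(Y\varphi_k)\ge4n^{-3}\ \text{ if }i^*[k]=1.\tag{6}$$

The finder has size $S=O(\nu H)=O(nd\log^2n)$, so $P=\tilde O(nd)$. It can be written down in time $\tilde O(nd)$, using a sieve and quasi-linear algorithms for Chinese remaindering, sums of fractions, division and $\pi$ [5].

*The guards in exact arithmetic.* The polynomial $\Gamma$ takes $O(\log P)$ nodes and has formula size $O(P^2)$. For inputs in $[-1,1]$, all of its nodes lie in $[-1,1]$. It has two further properties.

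- If $|x|\le2/P$, then $1-(1-x^2)^P\le Px^2\le1/2$. Hence $|\Gamma(x)-x|\le2^{-P}$.
- If $|x|\le1$, then $|\Gamma(x)|\le1/4$. This is clear for $|x|\le1/4$, and otherwise $|\Gamma(x)|\le P(15/16)^P$.

The shrunk finder has at most $P/4$ nodes, with exact values in $[-1/P,1/P]$. We claim that the exact guard outputs form a $2^{-P}$-run of it. Assume this for all earlier nodes. By Lemma A.4 with $T\le2^{P/4}$, the next guard input is within $2^{1-3P/4}\le2^{-n}/P$ of its unguarded value. It therefore lies in $[-2/P,2/P]$, and the first property continues the induction. Lemma A.4 now gives
$$|Pw_k-\sin(Y\varphi_k)|\le2^{1-n}.\tag{7}$$

*The checker in exact arithmetic.* The checker has $\tilde O(nd)$ nodes and formula size $\mathrm{poly}(n)$. On inputs in $[-1,1]$, all values that it computes lie in $[0,1]$.

If the instance is empty, then $\langle\bar{\mathbf a},\mathbf b_j\rangle\ge1/d$ for every $j$. Hence $F\le ne^{-n}$ for all such inputs.

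If the instance is isolated, (6) and (7) give $|w_k|\le2^{1-n}$ when $i^*[k]=0$, and $|w_k|\ge P^{-4}$ when $i^*[k]=1$. So $|\beta_k-i^*[k]|\le2^{-n}$, and $\omega_{i^*}\ge1-\nu2^{-n}$. For any $\mathbf b_j$ orthogonal to $\mathbf a_{i^*}$, it follows that $\langle\bar{\mathbf a},\mathbf b_j\rangle\le\nu2^{-n}$. Thus
$$F\ge1-dn\nu2^{-n}\ge1-2^{-n/2}.$$

*Perturbed runs.* Let $T=\mathrm{poly}(n)$ bound the formula sizes within one guard and within the checker. Choose an integer constant $c_0$ such that $\eta=n^{-c_0}$ satisfies $2\eta T\le1/16$. Consider any $\eta$-run of the guarded finder and the checker.

Every guard output lies in $[-1/3,1/3]$. Indeed, if the earlier ones do, the next guard input has magnitude at most $2/3+\eta\le1$. By Lemma A.4, the output of that guard then has magnitude at most $1/4+1/16$. Applying Lemma A.4 within each guard and within the checker shows two things:

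- all nodes lie in $[-2,2]$;
- if the instance is empty, the checker's output has magnitude at most $1/4$.

*Shrinking.* Set $h=\lfloor(p-c_0\nu-1)/2\rfloor$, so that $2\varepsilon/\sigma^2\le\eta$. In an $\varepsilon$-run, a product followed by $h$ doublings accumulates an error of at most $2\varepsilon/\sigma\le\eta\sigma$. The other operations incur an error of at most $\varepsilon\le\eta\sigma$.

An $\varepsilon$-run of the shrunk network, divided by $\sigma$, therefore gives an $\eta$-run of the unshrunk one. So all of its nodes, including those inside the doubling chains, have magnitude at most $5\sigma$. If the instance is empty, then also $|u_0|\le\sigma/4$.

*The amplifier.* Its exact values lie in $[0,1]$. If the instance is isolated, the exact output is $F^{2^h}\ge1-2^{h-n/2}\ge1/2$.

If the instance is empty, the exact output is at most $ne^{-n}\le2^{-p}$. Moreover, in any $\varepsilon$-run with $|u_m|\le\sigma/4$, every node of the next stage has magnitude at most
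$$\frac2\sigma\,(u_m^2+2\varepsilon)\le\frac\sigma8+2\eta\sigma\le\frac\sigma4 .$$
By induction, every $\varepsilon$-run of the whole network is within $6\sigma$ of the exact trace. This is at most $2^{-(p/2-C\log n)}$ for a large enough $C$. All constants have at most $h+O(\log n)\le p$ digits, and the network has $nd\cdot\mathrm{poly}(p)$ nodes.

*Networks with ReLU.* Write $v_+=\max(v,0)$. Now take $\sigma=2^{-h}$ with $h=p-c_1\nu$ for a large integer constant $c_1$, so that $\varepsilon/\sigma=n^{-c_1}$.

Append $\beta_k=1-(1-v_k^2)^{n^8}$ to the unguarded finder. By (6), an isolated instance has $|\beta_k-i^*[k]|\le2^{-n}$. Shrink this network by $\sigma$, and follow every node by the clamp
$$v\mapsto(v+\sigma)_+-(v-\sigma)_+-\sigma .$$
The clamps leave the exact values unchanged, and they keep every node of every $\varepsilon$-run at magnitude $O(\sigma)$.

Use the checker
$$\omega_i=\Big(1-\sum_k|\beta_k-i[k]|\Big)_+,\qquad F=\sum_j\Big(\sum_i\omega_i-\Big\langle\sum_i\omega_i\mathbf a_i,\mathbf b_j\Big\rangle\Big)_+ ,$$
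with its constants multiplied by $\sigma$, so that it outputs $\sigma F$. If the instance is empty, then $F=0$ for all inputs. If it is isolated, then $\omega_{i^*}\ge1-\nu2^{-n}$ and every other $\omega_i$ is at most $2^{-n}$, so $F\ge3/4$.

This checker has formula size $\mathrm{poly}(n)$, and each of its nodes is 1-Lipschitz in each operand. Its values are therefore at most $\mathrm{poly}(n)\,\sigma$. Its errors, relative to exact evaluation on the inputs it receives, are at most $\mathrm{poly}(n)\,\varepsilon\le\sigma/8$.

Finally, apply $u\mapsto\min\{1/2,(2u-\sigma/2)_+\}$ a total of $h+1$ times, using $\min\{1/2,v\}=v-(v-1/2)_+$. Starting from $u\ge3\sigma/4$, the quantity $u-\sigma/2$ doubles until $u=1/2$. Starting from $|u|\le\sigma/8$, every $\varepsilon$-run returns a value of magnitude $O(\varepsilon)\le\sigma/8$ at each step.

For an empty instance, the exact output is thus $0$, and all errors are at most $\mathrm{poly}(n)\,\sigma$. For a large enough $C$, this is at most $2^{-(p-C\log n)}$, and all exact values lie in $[-1,1]$. ∎

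**Proof of Corollary 7.5.** Suppose that such a proof system exists. We use it to solve OV. We may assume that no $\mathbf b_j$ is zero. We may also assume that $d\le n$, since otherwise brute force takes time $O(nd^2)$. Pad $n$ and $d$ to powers of two, by repeating vectors and adding zero coordinates.

Choose $k$ uniformly from $\{1,\dots,\nu+1\}$. Keep each $\mathbf a_i$ independently with probability $2^{-k}$, and replace the others by the all-ones vector. An empty instance stays empty.

Suppose instead that $I\ge1$ indices have $n_i>0$. For the value of $k$ with $2^{k-1}\le I<2^k$, exactly one of them is kept with probability
$$I2^{-k}(1-2^{-k})^{I-1}\ge\frac1{2e}.$$
So among $O(\log^2n)$ independent samples, at least one is isolated with high probability.

Apply Theorem 7.4 to each sample with $p=\nu^2$. The resulting networks have $n\le N\le\tilde O(nd)$. On each of them, simulate the setup, the honest prover and the verifier $O(\log n)$ times. Count an execution that exceeds the time bound as a rejection.

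With high probability, every empty sample is accepted in a majority of executions, by completeness. Every isolated sample is rejected in a majority, by soundness against the truncated honest prover. We report an orthogonal pair exactly when some sample is rejected in a majority.

Since $L\le N$, the total time is $\tilde O((nd)^{2-\gamma})$. This contradicts the OV hypothesis. ∎
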